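# Finite Transport Expansions for Distribution-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transport model of Zhou and Müller describes a distribution-valued process by a scalar process multiplying one characteristic transport. We ask how many such terms, combined by composition, are needed for an arbitrary process of distributions on $[0,1]$. Three terms approximate all transports arbitrarily well in the 1-Wasserstein metric, and two do not. If the multipliers are at most $1-\eta$ in absolute value, where $0<\eta\le 1/2$, the optimal worst-case error has order $1/\log\log(4/\eta)$ for three terms and $1/\{k^2\log(1/\eta)\}$ for $k\ge4$ terms. If the multiplier $1$ is admitted, every continuous path of homeomorphic transports is represented exactly by 17 terms. Nine are constant in time, and the other eight share one càdlàg scalar process. This follows from a superposition theorem, which places every compact set of increasing homeomorphisms of the interval on a single curve of this form. With multipliers strictly between $-1$ and $1$, no finite number of terms gives an exact representation in general. The results concern representation rather than estimation.

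## 1 Introduction

The Karhunen–Loève expansion of a random function generally has infinitely many terms, and the decay of its remainder guides the choice of the number of principal components. Versions of principal component analysis for univariate distributions have been based on transformations to a Hilbert space (Petersen and Müller, 2016), on geodesics (Bigot et al., 2017) and on tangent spaces (Xu et al., 2026). In these approaches the components are combined linearly in a suitable coordinate system.

Zhou and Müller (2023) work with transports instead. They replace a time-indexed distribution by the optimal transport $T(t)$ that reaches it from the barycenter, and postulate $T(t)=U(t)\odot T_0$. Here $U$ is a scalar process with values in $(-1,1)$, the transport $T_0$ characterizes the realization, and $\odot$ is the scalar multiplication of Zhu and Müller (2023). Addition in this algebra is composition, so the corresponding model with $k$ terms is

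$$
T(t)=\{U_1(t)\odot T_1\}\circ\cdots\circ\{U_k(t)\odot T_k\}. \tag{1}
$$

Our goal is to find out how large $k$ must be. The analogy with linear expansions suggests that $k$ has to tend to infinity. In fact, three terms give any prescribed accuracy in the 1-Wasserstein metric, and we determine the order of the optimal error for every $k$ and every bound $1-\eta\ge1/2$ on the multipliers. If constant terms with multiplier $1$ are allowed, 17 terms reproduce any continuous path of homeomorphic transports without error.

The exact result is a relative of the superposition theorem of Kolmogorov (1957), and like Kahane (1975) we use Baire category. Kolmogorov's outer functions are unrestricted and are added, whereas all our maps are increasing and are composed. The closest result known to us is due to Le Roux and Mann (2018). They write any sequence of increasing homeomorphisms of the line as words in ten generators, each word consisting of boundedly many integer powers. That result concerns countable sets. Ours covers every compact set, including infinite-dimensional ones, with one real parameter. Cai (2024) and Cheng et al. (2026) study approximation by compositions of flows, where the number of factors is not bounded.

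The approximation results borrow two ideas. Storing a dictionary in one function and addressing it by a shift is the device of Maiorov and Pinkus (1999). The squaring of a classical rate by deep compositions is known for neural networks (Yarotsky, 2018), and our lower bound for $k\ge4$ follows the entropy method of Petrova and Wojtaszczyk (2023). What is specific to (1) is the construction with increasing maps only, the threshold at three terms, and the joint dependence on $k$ and $\eta$.

Section 2 recalls the operations on transports. Section 3 shows why one term is too restrictive and introduces the general model. The main results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplement.

## 2 Adding and scaling transports

Let $\mathcal T$ consist of the nondecreasing maps of $[0,1]$ into itself that fix $0$ and $1$. We use

$$
d_W(S,T)=\int_0^1|S(u)-T(u)|\,du,\qquad \|S-T\|=\sup_u|S(u)-T(u)|.
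$$

The first is the 1-Wasserstein distance between the distributions with quantile functions $S$ and $T$, and is the error criterion of Zhou and Müller (2023).

Let $\mathcal H\subset\mathcal T$ be the group of increasing homeomorphisms. It contains the optimal transport between any two distributions on $[0,1]$ with continuous, strictly increasing distribution functions. Topological statements about $\mathcal H$ refer to $\|\cdot\|$, which makes it a Polish group. We write $ST$ for $S\circ T$. Since $d_W$ is the area between two graphs,

$$
d_W(S,T)=d_W(S^{-1},T^{-1}),\qquad S,T\in\mathcal H. \tag{2}
$$

For $T\in\mathcal H$ and $0\le\alpha\le1$, the scalar multiples are

$$
\alpha\odot T=(1-\alpha)\,\mathrm{id}+\alpha T,\qquad (-\alpha)\odot T=\alpha\odot T^{-1}.
$$

Zhu and Müller (2023) extend this to all real multipliers, with $n\odot T=T^n$ for integers $n$. We use the extension only in Corollary 2(b).

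## 3 Modeling with several transports

### 3.1 One term and centering

Transports from a barycenter with full support have mean $\mathrm{id}$. Zhou and Müller (2023) normalize $T_0$ to have positive sign and assume that it is independent of $U$. These three requirements leave no room for variation.

**Proposition 1.** *Let $T_0$ be a random element of $\mathcal H$ with $\int_0^1\{T_0(u)-u\}\,du>0$ almost surely, and let $U$ be an independent random variable in $[-1,1]$. If $\mathbb E\{(U\odot T_0)(u)\}=u$ for all $u$, then $U=0$ almost surely.*

Under these conditions the one-term model can therefore describe a nontrivial centered process only approximately. This is a reason to add terms.

### 3.2 The model with $k$ terms

For $T_1,\dots,T_k\in\mathcal H$ and $0\le\eta<1$, the transports available in (1) form the set

$$
\mathcal R_\eta(T_1,\dots,T_k)=\{(\alpha_1\odot T_1)\cdots(\alpha_k\odot T_k):\ |\alpha_j|\le1-\eta\}.
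$$

No smoothness is required of the $T_j$. They may be common to a population or, as in the one-term model, specific to a realization.

Composition offers a possibility that linear combination lacks. One term can compress $[0,1]$ into a short window whose location depends on its multiplier. A second term can act differently on each of many such windows, and the result can then be magnified. In this way a single multiplier selects among arbitrarily many shapes.

## 4 Theoretical results

### 4.1 Approximation rates

For $0<\eta\le1/2$, put

$$
\rho_k(\eta)=\begin{cases}1,&k=1,2,\\ 1/\log\log(4/\eta),&k=3,\\ 1/\{k^2\log(1/\eta)\},&k\ge4.\end{cases}
$$

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold for all $k\ge1$ and $0<\eta\le1/2$.*

*(a) There are $T_1,\dots,T_k\in\mathcal H$ such that every $T\in\mathcal T$ is within $d_W$-distance $\kappa_2\rho_k(\eta)$ of $\mathcal R_\eta(T_1,\dots,T_k)$.*

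*(b) There is a continuous path $T:[0,1]\to\mathcal H$, depending on $k$ and $\eta$, such that for all $T_1,\dots,T_k\in\mathcal H$,*

$$
\int_0^1 d_W\{T(t),\mathcal R_\eta(T_1,\dots,T_k)\}^2\,dt\ \ge\ \kappa_1\rho_k(\eta)^2 .
$$

*For $k\le2$, part (b) remains true with $\mathcal R_0$ in place of $\mathcal R_\eta$.*

The upper bound uses the same transports for all processes, while the lower bound allows them to be tailored to one realization. As $(\mathcal T,d_W)$ is totally bounded, finitely many multiplier vectors suffice in (a), so the multipliers can be chosen measurably. For comparison, approximation of $\mathcal T$ from a $k$-dimensional linear space has worst-case error at least of order $1/k$ (Pinkus, 1985, Chapter VII).

Letting $\eta\to0$ shows that, for every process, three terms with multipliers in $(-1,1)$ make the infimum of the integrated squared error equal to zero. This infimum need not be attained with any number of terms.

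**Proposition 2.** *There is a continuous path $T:[0,1]\to\mathcal H$ such that, for every $k$ and all $T_1,\dots,T_k\in\mathcal H$, equation (1) has no solution with all $|U_j(t)|<1$ for a set of times $t$ of positive measure.*

### 4.2 Exact representation

The obstruction in Proposition 2 disappears once the multiplier $1$ is allowed. Let $R_\pm(u)=u\pm u(1-u)$. For $A_0,\dots,A_8\in\mathcal H$, consider the curve

$$
W(a)=A_0\,(a\odot R_-)\,A_1\,(a\odot R_+)\,A_2\cdots A_6\,(a\odot R_-)\,A_7\,(a\odot R_+)\,A_8,\qquad 0<a<1, \tag{3}
$$

in which $R_-$ and $R_+$ alternate. Since $A_j=1\odot A_j$, this is a model with 17 terms. Let $\Omega=\{0,1\}^{\mathbb N}$ be the Cantor set.

**Theorem 2.** *For every continuous map $\omega\mapsto T_\omega$ from $\Omega$ to $\mathcal H$, there are $A_0,\dots,A_8\in\mathcal H$ and a continuous function $a:\Omega\to(0,1)$ such that $T_\omega=W(a(\omega))$ for all $\omega$. In particular, every compact subset of $\mathcal H$ lies on a curve of the form (3).*

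This identifies the sets of transports that have a finite expansion with multipliers in $[-1,1]$.

**Corollary 1.** *A set $\mathcal K\subset\mathcal H$ is contained in $\mathcal R_0(T_1,\dots,T_k)$ for some $k$ and $T_j\in\mathcal H$ if and only if the elements of $\mathcal K$ and their inverses are equicontinuous. In that case $k=17$ suffices.*

For example, a single curve (3) passes through all transports with slopes between $1/2$ and $2$. For processes we obtain one representation with transports specific to the realization and one with transports common to the population.

**Corollary 2.** *(a) For every continuous path $T:[0,1]\to\mathcal H$ there are $A_0,\dots,A_8\in\mathcal H$ and a càdlàg function $U:[0,1]\to(0,1)$ with $T(t)=W(U(t))$ for all $t$.*

*(b) For every $\mathcal H$-valued process with continuous paths there are nonrandom $A_0,\dots,A_8,H\in\mathcal H$, an integer-valued random variable $N$ and a measurable process $U$ with values in $(0,1)$ such that, almost surely,*

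$$
T(t)=\{(-N)\odot H\}\;W(U(t))\;\{N\odot H\}\qquad\text{for all }t\in[0,1].
$$

Both representations have a single time-varying scalar process, as does the one-term model.

## 5 Concluding Remarks

Without further restrictions, the number of terms in a transport expansion is a poor measure of the complexity of a process. A plot of the best achievable error against $k$ reaches zero by $k=3$ for every process, so a criterion based on explained variation cannot select a larger order. A bound on the multipliers restores a trade-off. For $k\ge4$, Theorem 1 shows that the relevant measure of model size is $k^2\log(1/\eta)$.

We have not considered estimation of the $T_j$. Theorem 2 is an existence result whose transports can be very irregular, and we do not claim that 17 is minimal. We also do not know whether continuous paths admit exact finite expansions with continuous multipliers.

## Supplement

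### S.1 Proof of Proposition 1

Let $p=\mathbb E\max(U,0)$ and $q=\mathbb E\max(-U,0)$. By independence,

$$
p\,\mathbb E\{T_0(u)-u\}+q\,\mathbb E\{T_0^{-1}(u)-u\}=0 .
$$

Integrating and using $\int(T_0^{-1}-\mathrm{id})=-\int(T_0-\mathrm{id})$ gives $p=q$. Fubini's theorem gives $\int uT_0^{-1}(u)\,du=\frac12\int(1-T_0^2)$, and hence

$$
\int_0^1u\{T_0(u)+T_0^{-1}(u)-2u\}\,du=-\frac12\int_0^1\{T_0(u)-u\}^2du<0 .
$$

Multiplying the first display by $u$ and integrating now forces $p=q=0$. ∎

Related area identities appear in the study of drift-free symmetric random walks by Deroin et al. (2013).

### S.2 Proof of Theorem 1(a)

Throughout, $K$ denotes an absolute constant that may change. A map $S$ has *slope at least $s$* if $S-s\,\mathrm{id}$ is nondecreasing.

**Lemma S.1.** *If $S\in\mathcal H$ has slope at least $s>\eta^r$ for an integer $r\ge1$, then $S$ is a composition of $r$ maps $(1-\eta)\odot T_j$ with $T_j\in\mathcal H$.*

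*Proof.* For $r=1$ take $T_1=(S-\eta\,\mathrm{id})/(1-\eta)$. In general we may assume $\Lambda=1/s>1$. For $1\le\lambda\le\Lambda$, let $Q_\lambda=\theta S^{-1}+(1-\theta)\mathrm{id}$ with $\theta=(\lambda-1)/(\Lambda-1)$.

If $q\le\Lambda$ is a difference quotient of $S^{-1}$, the corresponding quotient of $Q_\lambda$ is $1+\theta(q-1)$. For $\lambda<\lambda'$, the ratio of the quotients of $Q_{\lambda'}$ and $Q_\lambda$ increases with $q$, so it is at most $\lambda'/\lambda$. Thus $Q_{\lambda'}Q_\lambda^{-1}$ is $(\lambda'/\lambda)$-Lipschitz. Taking $\lambda=\Lambda^{j/r}$, $j=0,\dots,r$, factors $S$ into $r$ maps of slope at least $s^{1/r}>\eta$. ∎

We need two elementary approximations. First, by monotonicity, the grid $u_i=(i-\frac12)/M$ satisfies

$$
d_W(S,T)\le\frac1M\sum_{i=1}^M|S(u_i)-T(u_i)|+\frac2M,\qquad S,T\in\mathcal T. \tag{S.1}
$$

Second, for an integer $L\ge1$, list as $q^{(1)},\dots,q^{(N)}$ the vectors with entries

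$$
q_l=\frac{Ln_l+l}{L^2+L+1},\qquad 0\le n_1\le\dots\le n_L\le L,\quad n_l\in\mathbb Z .
$$

There are $N=\binom{2L}{L}\le4^L$ of them. Consecutive terms of $0,q_1,\dots,q_L,1$ differ by at least $1/(3L^2)$. Every nondecreasing $t\in[0,1]^L$ is within $2/L$ of one of these vectors in each coordinate, by taking $n_l=\lfloor Lt_l\rfloor$.

Since $d_W\le1$, the theorem is trivial when $\rho_k(\eta)$ is bounded away from zero. This covers $k\le2$, and for bounded $k$ it allows us to assume that $\eta$ is small.

**Three and four terms.** Take $M=L$, $w=1/(12N)$ and $\mu=w/L$. Suppose that, by a choice of multipliers, the terms applied first can send the grid $(u_l)$ to any one of $N$ configurations $(x_{il})_l$. Suppose also that the points $x_{il}\in(0,\mu]$ increase strictly in the lexicographic order of $(i,l)$. Two more terms then complete the construction.

Put $\gamma_i=2+i/N$. The numbers $\gamma_i(\frac14+wq^{(i)}_l)$ lie in $(0,1)$ and increase lexicographically, because $\gamma_iw\le1/(4N)$. So some $B\in\mathcal H$ sends each $x_{il}$ to the corresponding number. Then $\gamma_i^{-1}<1/2$ and

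$$
(\gamma_i^{-1}\odot B)(x_{il})=\tfrac14+w(q_l^{(i)}+r_{il}),\qquad 0\le r_{il}\le1/L .
$$

Finally apply

$$
A(x)=(1-1/L)\min[\max\{(x-\tfrac14)/w,0\},1]+x/L,
$$

which is one admissible term if $\eta<1/L$. The result is within $2/L$ of $q_l^{(i)}$. By (S.1), every $T\in\mathcal T$ is approximated within $6/L$.

For $k=3$, let $\lambda_i=\frac\mu2(4L)^{i-N}$ and choose $C\in\mathcal H$ with $C(u_L)\le\lambda_1$. The points

$$
x_{il}=\{(1-\lambda_i)\odot C\}(u_l)\in(\lambda_i/(2L),\,2\lambda_i)
$$

are ordered as required, since $\lambda_{i+1}/(2L)=2\lambda_i$. All multipliers are admissible if $\eta\le\lambda_1$. As $\log(1/\lambda_1)\le e^{KL}$, we can take $L$ of order $\log\log(4/\eta)$.

For $k=4$, let $v=\mu/(N+1)$. Let $C$ be the piecewise linear element of $\mathcal H$ with $C(u_l)=v\{1+l/(L+1)\}$, and let $R\in\mathcal H$ equal $x+\frac14$ on $[v,2v]$. Then

$$
x_{il}=[\{4(i-1)v\}\odot R]\,C(u_l)=v\{i+l/(L+1)\},
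$$

and $4(i-1)v<1/2$. The map $C$ has slope at least $v/(L+1)\ge e^{-KL}$, so Lemma S.1 with $r=1$ permits $L$ of order $\log(1/\eta)$. Adding terms with multiplier zero covers any bounded range of $k\ge4$.

**Many terms.** For an integer $m\ge1$, put

$$
L=\lceil m\log(1/\eta)\rceil,\quad M=mL,\quad \delta=\frac1{8mM},\quad w=\frac{\delta}{8N},\quad z_j=j\delta .
$$

Index the grid as $u_{jl}=(j-1)/m+(l-\frac12)/M$, with $j\le m$ and $l\le L$. Given $T\in\mathcal T$, let $\Delta_j=T(j/m)-T((j-1)/m)$. Choose $i_j$ so that

$$
\hat T_{jl}=\sum_{j'<j}\Delta_{j'}+\Delta_jq_l^{(i_j)}
$$

is within $2\Delta_j/L$ of $T(u_{jl})$ for all $l$. The average of these errors over the grid is at most $2/M$.

Choose $R_j^\pm\in\mathcal H$ equal to $x\pm\delta/4$ on $[z_j,z_j+\delta/8]$ and to the identity outside $(z_j-\delta/2,z_j+\delta/2)$. Let $\phi_j$ equal $0$ on $[0,z_j]$ and at $1$, equal $1/4$ on $[z_j+w,1/2]$, and be linear in between. Apply the following maps in order.

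1. The piecewise linear map sending $u_{jl}$ to $z_j+wl/(L+1)$.
2. The $m$ terms $\frac{i_j-1}{2N}\odot R_j^+$. They translate the $j$th group of points by $(i_j-1)w$.
3. The piecewise linear map sending $z_j+w\{i-1+l/(L+1)\}$ to $z_j+w(i-1+q^{(i)}_l)$, for all $i,j,l$.
4. The $m$ terms $\frac{i_j-1}{2N}\odot R_j^-$. The image of $u_{jl}$ is now $z_j+wq_l^{(i_j)}$.
5. The terms $(\Delta_j/2)\odot(\mathrm{id}+\phi_j)$ for $j=m,m-1,\dots,1$. The $j$th of these fixes the groups to its left, stretches group $j$, and translates the groups to its right by $\Delta_j/8$. All points stay below $1/2$, and the image of $u_{jl}$ becomes $z_j+wq_l^{(i_j)}+\hat T_{jl}/8$.
6. The map $x\mapsto(1-1/M)\min(8x,1)+x/M$.

Since $z_m+w\le1/(4M)$, the final image of $u_{jl}$ is within $3/M$ of $\hat T_{jl}$. By (S.1), the error in $d_W$ is at most $7/M$.

Only the multipliers in steps 2, 4 and 5 depend on $T$, and they lie in $[0,1/2]$. The maps in steps 1, 3 and 6 have slope at least

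$$
s=\frac{w}{3L^2}=\frac1{192\,m^2L^3N},\qquad\text{where}\quad \log(1/s)\le Km\log(1/\eta).
$$

By Lemma S.1, the whole construction uses at most $K_0m$ admissible terms, with $K_0$ absolute. For $k\ge K_0$ take $m=\lfloor k/K_0\rfloor$, and note that $M\ge m^2\log(1/\eta)$. ∎

### S.3 Proofs of Theorem 1(b) and Proposition 2

**Covering the model.** For $S\in\mathcal H$ we have $\|\alpha\odot S-\alpha'\odot S\|\le|\alpha-\alpha'|$, and $(\alpha\odot S)^{-1}$ is $(1-|\alpha|)^{-1}$-Lipschitz. Therefore

$$
\|(\alpha\odot S)^{-1}-(\alpha'\odot S)^{-1}\|\le\frac{|\alpha-\alpha'|}{1-\min(|\alpha|,|\alpha'|)} . \tag{S.2}
$$

Pass to inverses by (2) and change one factor at a time. This shows that two elements of $\mathcal R_\eta=\mathcal R_\eta(T_1,\dots,T_k)$ with multiplier vectors $\alpha,\alpha'$ have $d_W$-distance at most

$$
k\eta^{-k}\max_j|\alpha_j-\alpha'_j| . \tag{S.3}
$$

We claim that, for $0<\epsilon\le1$, the set $\mathcal R_\eta$ is covered by $n(\epsilon)$ balls of $d_W$-radius $3\epsilon$, where

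$$
\log n(\epsilon)\le K\{1/\rho_k(\eta)+k\log(2/\epsilon)\}. \tag{S.4}
$$

For $k\ge4$, (S.3) gives $n(\epsilon)\le(3k\eta^{-k}/\epsilon)^k$, which suffices.

For $k=3$, treat the eight sign patterns separately. Replacing $T_j$ by its inverse where necessary, we may assume $\alpha_j\ge0$.

- Rounding $\alpha_1$ to a grid of mesh $\epsilon$ changes the composition by at most $\epsilon$.
- Rounding $\log(1-\alpha_3)$ to a grid of mesh $\epsilon$ also costs at most $\epsilon$. This follows from (2), (S.2) and $|\lambda-\lambda'|/\max(\lambda,\lambda')\le|\log(\lambda/\lambda')|$.
- For fixed $\alpha_1$ and $\alpha_3$, the value of the composition at each $u$ is monotone in $\alpha_2$. Hence the curve traced by $\alpha_2$ has $d_W$-length at most $1$.

Thus $n(\epsilon)\le8(1+1/\epsilon)^2\{1+\log(1/\eta)/\epsilon\}$. For $k\le2$ the second step is absent, and $n(\epsilon)\le4(1+1/\epsilon)^2$ even for $\mathcal R_0$. This proves (S.4).

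**Proof of Theorem 1(b).** Let $\varphi_{p,i}$ be the tent function on $[(i-1)/p,i/p]$ with slopes $\pm1/2$, and put

$$
\mathcal Q_p=\Big\{\mathrm{id}+\sum_{i=1}^pb_i\varphi_{p,i}:\ b\in[0,1]^p\Big\}\subset\mathcal H .
$$

On this cube, $d_W$ is $(8p^2)^{-1}$ times the $\ell^1$ distance. For $p\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{p/8}$ vertices with pairwise Hamming distance at least $p/8$. Consequently, for all small $\epsilon$, there are at least $e^{\kappa/\epsilon}$ elements of $\mathcal H$ with pairwise distances exceeding $8\epsilon$, where $\kappa>0$ is absolute.

Write $\rho=\rho_k(\eta)$ and take $\epsilon=\beta\rho$ with $0<\beta<1/2$. Since $\rho\le2$ and $k\le K\rho^{-1/2}$, (S.4) gives $\log\{2n(\epsilon)\}\le K\{1+\log(1/\beta)\}/\rho$. This is at most $\kappa/\epsilon$ when $\beta$ is a sufficiently small absolute constant.

A ball of radius $4\epsilon$ contains at most one of the separated elements. So at least half of them are farther than $\epsilon$ from $\mathcal R_\eta$, whatever $T_1,\dots,T_k$ may be. Let $T(t)$ rest at each of them for the same length of time, for a total time of $1/2$, and move linearly between them. The integral in (b) is then at least $\epsilon^2/4$. ∎

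**Proof of Proposition 2.** On the middle third of $[2^{-p},2^{1-p}]$, let $T(t)$ fill $\mathcal Q_p$ along a Hilbert curve, which carries the uniform distribution in time to the uniform distribution on the cube. Join the pieces linearly and set $T(0)=\mathrm{id}$. The path is continuous because $\mathcal Q_p$ shrinks to $\mathrm{id}$.

By (S.3), $\bigcup_{\eta>0}\mathcal R_\eta(T_1,\dots,T_k)$ has Hausdorff dimension at most $k$ in $d_W$. It therefore meets $\mathcal Q_{k+1}$ in a null set. ∎

### S.4 Proof of Theorem 2

Let $\mathcal G=C(\Omega,\mathcal H)$ and $\mathcal A=C(\Omega,(0,1))$, with the uniform topologies. Both are Polish, and $\mathcal G$ is a topological group under pointwise composition. Call an element *simple* if it takes finitely many values. Simple elements are dense in both spaces.

For $0<a<1$, put $\sigma_a=a\odot R_+$ and $\tau_a=(a\odot R_-)^{-1}$. For $0<u<1$, both $\sigma_a(u)$ and $\tau_a(u)$ are continuous and strictly increasing in $a$. For $a\in\mathcal A$ and $B,C\in\mathcal H$, define elements of $\mathcal G$ by

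$$
F(a,B)_\omega=\tau_{a(\omega)}^{-1}B\,\sigma_{a(\omega)},\qquad \Gamma(a,B,C)=C^{-1}F(a,B)\,C .
$$

A product of four blocks $\Gamma$ with the same $a$ has the form (3). We will show that two blocks already represent a generic element, by studying the continuous map $\Psi:\mathcal A\times\mathcal H^4\to\mathcal A\times\mathcal G$,

$$
\Psi(a,B_1,C_1,B_2,C_2)=\big(a,\ \Gamma(a,B_2,C_2)\,\Gamma(a,B_1,C_1)\big).
$$

Call a finite set $P\subset(0,1)^2$ *increasing* if any two distinct points of $P$ are strictly ordered in the same way in both coordinates. We use two observations.

**(I)** If $P$ is increasing and $B\in\mathcal H$, there is $B'\in\mathcal H$ whose graph contains $P$, with $\|B'-B\|\le\max_{(x,y)\in P}|y-B(x)|$. To obtain it, compose $B$ with the piecewise linear map sending each $B(x)$ to $y$.

**(II)** If $S,S'\in\mathcal H$ agree on a closed set $D$, then $\|S-S'\|$ is at most the length of the longest component of $[0,1]\setminus S(D)$.

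Write $\pi_a(x,y)=(\sigma_ax,\tau_ay)$. Then $\tau_a^{-1}B\sigma_a$ sends $x$ to $y$ exactly when $\pi_a(x,y)$ lies on the graph of $B$.

**Lemma S.2.** *Let $P_1,\dots,P_p\subset(0,1)^2$ be finite, and suppose that $\bigcup_i\pi_{a_i}P_i$ is increasing. After an arbitrarily small change of $a_1,\dots,a_p$, the union is increasing and the sets $\pi_{a_i}P_i$ are pairwise disjoint. The same change can be made to work for two such families.*

*Proof.* Increase $a_1,\dots,a_p$ in turn, each so little that all current strict inequalities between coordinates persist. Increasing $a_i$ moves every point of $\pi_{a_i}P_i$ strictly upward and to the right. A coincidence with a point of another set is thus resolved in the same direction in both coordinates. ∎

Let $\mathcal M$ be the set of continuous elements of $\mathcal T$. These may collapse intervals to points. The next lemma shows that a block can act freely inside the collapsed intervals.

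**Lemma S.3.** *Let $a\in\mathcal A$ and $G^1,G^2\in\mathcal G$ be simple. Let $B_j\in\mathcal H$ and $c_j\in\mathcal M$ satisfy*

$$
c_j\,G^j=F(a,B_j)\,c_j,\qquad j=1,2 .
$$

*Then there are $a'\in\mathcal A$ and $B_j',C_j'\in\mathcal H$, arbitrarily close to $a$, $B_j$, $c_j$ in the uniform norm, for which $\Gamma(a',B_j',C_j')$ is arbitrarily close to $G^j$ for both $j$.*

*Proof.* Partition $\Omega$ into finitely many clopen sets on which $a$, $G^1$ and $G^2$ are constant. We treat both $j$ at once, omit this index, and denote the values on the $i$th set by $a_i$ and $G_i$. By (II), it suffices to match every $G_i$ on a sufficiently fine finite set $D\subset(0,1)$. Let

$$
P_i=\{(c(u),c(G_iu)):u\in D\},\qquad D^*=D\cup\bigcup_iG_i(D).
$$

By hypothesis, every $\pi_{a_i}P_i$ lies on the graph of $B$. We make three successive small changes.

First, the only possible points of $P_i$ outside $(0,1)^2$ are $(0,0)$ and $(1,1)$. For small $\theta>0$, change $c$ within $\mathcal M$ by at most $\theta$, so that on $D^*$ the value $0$ becomes $\theta$, the value $1$ becomes $1-\theta$, and all other values are kept. The points $\pi_{a_i}(\theta,\theta)$ are ordered like the $a_i$ in both coordinates, and they lie below and to the left of the remaining points. The situation at $1-\theta$ is symmetric. So the new union $\bigcup_i\pi_{a_i}P_i$ is an increasing subset of $(0,1)^2$.

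Second, use Lemma S.2 to replace $a_i$ by $a_i'$, making the sets disjoint.

Third, put $C'=(1-\theta')c+\theta'\mathrm{id}\in\mathcal H$ and consider the points $\pi_{a_i'}(C'u,C'G_iu)$, $u\in D$. For small $\theta'>0$, points with different $i$ keep their strict order. Points with the same $i$ are ordered like $u$ in both coordinates. Hence these points form an increasing set, arbitrarily close to the graph of $B$. By (I), they lie on the graph of some $B'$ close to $B$. This says that $C'^{-1}\tau_{a_i'}^{-1}B'\sigma_{a_i'}C'=G_i$ on $D$. ∎

Solutions of the equation in Lemma S.3 come from blowing up orbits into intervals, as in Denjoy (1932). For a finite set $Y\ni0,1$, let $\operatorname{mesh}Y$ be the largest distance between consecutive points.

**Lemma S.4.** *Let $F\in\mathcal G$ be simple and $c\in\mathcal M$. Let $Y\ni0,1$ be a finite set over which all fibers of $c$ are nondegenerate intervals. Then there are $c'\in\mathcal M$, a countable set $X\supset Y$ with $F_\omega X=X$ for all $\omega$, and a simple $G\in\mathcal G$ such that:*

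1. *$c'$ and $c$ have the same fibers over $Y$, and hence $\|c'-c\|\le\operatorname{mesh}Y$;*
2. *the fibers of $c'$ over $X$ are nondegenerate and have dense union;*
3. *$G_\omega$ maps the fiber of $c'$ over $x\in X$ affinely onto the fiber over $F_\omega x$, and hence $c'G=Fc'$.*

*Proof.* Let $X$ be the orbit of $Y\cup(\mathbb Q\cap[0,1])$ under the group generated by the $F_\omega$. The image of Lebesgue measure under $c$ gives positive mass to each point of $Y$ and to each component of $[0,1]\setminus Y$. Choose a purely atomic probability measure $\nu$ that has these same masses and whose set of atoms is $X$.

Let $c'$ be the quantile function of $\nu$. It is continuous because $X$ is dense, and its fiber over $x$ is $[\nu[0,x),\nu[0,x]]$. This gives the first assertion. The fibers over $X$ have total length one, which gives the second. For each $\omega$, the affine maps in the third assertion form an increasing bijection of a dense subset of $[0,1]$ onto itself. This bijection extends to an element of $\mathcal H$. ∎

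We also need a standard fragmentation. For $n\ge3$ and $0<l<n$, let $J_l$ be the open interval of radius $1/(4n)$ about $l/n$. For $j=1,2$, let $\mathcal I_j$ be the family of components of

$$
[0,1]\setminus\bigcup_{l\equiv j\ (\mathrm{mod}\ 2)}J_l .
$$

**Lemma S.5.** *Every $E\in\mathcal H$ with $\|E-\mathrm{id}\|<1/(4n)$ equals $h_2h_1$, where $h_j\in\mathcal H$ preserves each member of $\mathcal I_j$ and is the identity elsewhere.*

*Proof.* Let $h_1$ equal $\mathrm{id}$ on $\bar J_l$ for odd $l$, and equal $E$ on $E^{-1}(\bar J_l)$ for even $l$. These intervals are disjoint and are ordered by $l$, as are their images. So linear interpolation yields $h_1\in\mathcal H$. Then $h_2=Eh_1^{-1}$ is the identity on $\bar J_l$ for even $l$. ∎

**Lemma S.6.** *The range of $\Psi$ is dense. For every nonempty open $O\subset\mathcal A\times\mathcal H^4$, the closure of $\Psi(O)$ has nonempty interior.*

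*Proof.* For density, it suffices to approximate pairs $(a,G)$ that are constant on the sets of a finite clopen partition, with values $(a_i,G_i)$ and distinct $a_i$. Take $D$ and $D^*$ as in Lemma S.3, and let $C\in\mathcal H$ map $D^*$ into a very small neighborhood of $1/2$. The points $\pi_{a_i}(Cu,CG_iu)$, $u\in D$, are then ordered lexicographically by $(a_i,u)$ in both coordinates. By (I) and (II), some $\Gamma(a,B,C)$ is close to $G$. In the same way, the other block can be made close to $\mathrm{id}$.

For the second assertion, choose $(a^0,B_1,C_1,B_2,C_2)\in O$ with $a^0$ simple. Choose $\delta>0$ so that $O$ contains all points of $\mathcal A\times\mathcal H^4$ whose coordinates are within $3\delta$ of these.

*Step 1: a reference point.* Define $c_j^0\in\mathcal M$ as follows. On each $I\in\mathcal I_j$ it is constant and equals the value of $C_j$ at a point of $I$, this point being $0$ for the first interval and $1$ for the last. In between it is linear. Let $Y_j$ be the set of these constant values. Fix $n$ so large that $\|c_j^0-C_j\|<\delta$ and $\operatorname{mesh}Y_j<\delta$.

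Apply Lemma S.4 to $F^j=F(a^0,B_j)$, $c_j^0$ and $Y_j$, obtaining $c_j$, $X_j$ and $G^j$. By continuity of the group operations, there is $\epsilon>0$ such that

$$
\big\|(\tilde G^2)^{-1}G\,(\tilde G^1)^{-1}-\mathrm{id}\big\|<\frac1{4n} \tag{S.5}
$$

whenever $\|G-G^2G^1\|<\epsilon$ and $\|\tilde G^j-G^j\|<\epsilon$ for $j=1,2$. Choose finite sets $Z_j$ with $Y_j\subset Z_j\subset X_j$ such that, for every $\omega$, all components of the complement of $G^j_\omega(c_j^{-1}Z_j)$ are shorter than $\epsilon$.

*Step 2: an open set of multipliers.* Let $\Omega_i$ be the level sets of $a^0$. Denote the values of $a^0$ and $F^j$ on $\Omega_i$ by $a_i^0$ and $F^j_i$, and put

$$
P_i^j=\{(x,F_i^jx):x\in Z_j\setminus\{0,1\}\}.
$$

The sets $\pi_{a_i^0}P_i^j$ lie on the graph of $B_j$. Apply Lemma S.2 to both families, and let $a^1\in\mathcal A$ take the resulting value on each $\Omega_i$.

For every simple $a$ in a small enough open ball $V$ about $a^1$, the set

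$$
\bigcup_i\bigcup_{\omega\in\Omega_i}\pi_{a(\omega)}P_i^j
$$

is increasing. Indeed, points arising from different pairs $(i,x)$ keep their strict order, and points arising from the same pair are ordered like $a(\omega)$ in both coordinates.

Take $a^1$ close enough to $a^0$ and $V$ small enough. Then every such $a$ has $\|a-a^0\|<\delta$, and (I) supplies $\tilde B_j$ within $\delta$ of $B_j$ such that $\tilde F^j=F(a,\tilde B_j)$ agrees with $F^j$ on $Z_j$ for every $\omega$.

*Step 3: a second blow-up.* Fix a simple $a\in V$. Apply Lemma S.4 to $\tilde F^j$, $c_j$ and the finite set $Z_j\cup\bigcup_\omega F_\omega^jZ_j\subset X_j$, obtaining $\tilde c_j$ and $\tilde G^j$.

The map $\tilde c_j$ has the same fibers as $c_j^0$ over $Y_j$. It is therefore constant on each member of $\mathcal I_j$, and $\|\tilde c_j-C_j\|<2\delta$. On each fiber of $c_j$ over $Z_j$, the maps $\tilde G^j_\omega$ and $G^j_\omega$ are the same affine map. Hence $\|\tilde G^j-G^j\|<\epsilon$ by (II).

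*Step 4: reaching a ball.* Let $G$ be simple with $\|G-G^2G^1\|<\epsilon$. By (S.5) and Lemma S.5,

$$
G=(\tilde G^2h_2)(h_1\tilde G^1),
$$

where $h_j\in\mathcal G$ is simple and $\tilde c_jh_j=\tilde c_j$. Consequently,

$$
\tilde c_1(h_1\tilde G^1)=\tilde F^1\tilde c_1,\qquad \tilde c_2(\tilde G^2h_2)=\tilde F^2\tilde c_2 .
$$

Lemma S.3 shows that $(a,G)$ lies in the closure of $\Psi(O)$. Neither $V$ nor $\epsilon$ depends on $(a,G)$, and simple pairs are dense. So this closure contains the open set $V\times\{G:\|G-G^2G^1\|<\epsilon\}$. ∎

**Completion of the proof.** The range $\mathcal E$ of $\Psi$ is analytic, and analytic sets have the Baire property (Kechris, 1995, Theorem 21.6). If $\mathcal E$ were not comeager, there would be a nonempty open set $V'$ such that $\mathcal E\cap V'$ is covered by countably many closed nowhere dense sets. By density, $\Psi^{-1}(V')$ is nonempty and open. By Baire's theorem, the preimage of one of the nowhere dense sets would contain a nonempty open set. This contradicts Lemma S.6, so $\mathcal E$ is comeager.

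We finish with the argument of Pettis (1950). Given $T\in\mathcal G$, the map $(a,G)\mapsto(a,TG^{-1})$ is a homeomorphism of $\mathcal A\times\mathcal G$. Two comeager sets intersect, so there is $(a,G)\in\mathcal E$ with $(a,TG^{-1})\in\mathcal E$. Then $T=(TG^{-1})G$ is a product of four blocks with the same $a$. Merging adjacent constant maps gives (3).

The last assertion of the theorem follows because every nonempty compact metric space is a continuous image of $\Omega$. ∎

### S.5 Proofs of the corollaries

**Corollary 1.** By the Arzelà–Ascoli theorem, the equicontinuity condition is equivalent to relative compactness in $\mathcal H$. The set $\mathcal R_0(T_1,\dots,T_k)$ is a continuous image of $[-1,1]^k$ in $\mathcal H$, which proves necessity. Theorem 2 proves sufficiency. ∎

**Corollary 2(a).** Apply Theorem 2 to $T_\omega=T(\sum_i\omega_i2^{-i})$. Let $s(t)\in\Omega$ be the binary expansion of $t$, chosen to end in zeros when there are two expansions. The map $s$ is càdlàg, so $U=a\circ s$ has the required properties. ∎

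**Corollary 2(b).** The law of the process on the Polish space $C([0,1],\mathcal H)$ is tight. Hence there are nonempty compact sets $\mathcal K_0\subset\mathcal K_1\subset\cdots\subset\mathcal H$, closed under inversion, such that almost every path lies in one of them. Let $N$ be the first such index.

We pass to coordinates with bounded displacement, a device also found in Deroin et al. (2013). Starting from $x_0=1/2$ and using compactness, choose a strictly increasing sequence $(x_j)_{j\in\mathbb Z}$ with limits $0$ and $1$ such that $S(x_j)\le x_{j+1}$ for all $S\in\mathcal K_{|j|}$. Let $\psi:(0,1)\to\mathbb R$ be an increasing homeomorphism with $\psi(x_j)=j$.

Let $S\in\mathcal K_n$ and $x\in[x_{j-1},x_j]$. Then $\psi(Sx)\le j+1$ if $|j|\ge n$, and $\psi(Sx)\le n+1$ otherwise. Applying this also to $S^{-1}$ gives

$$
|\psi(Sx)-\psi(x)|\le2n+2\qquad\text{for all }x\in(0,1).
$$

Define $H\in\mathcal H$ by $H(x)=\psi^{-1}\{\psi(x)/2\}$ on $(0,1)$. In the coordinate $\psi$, the elements of $H^n\mathcal K_nH^{-n}$ move points by at most $(2n+2)2^{-n}$. Since $\psi^{-1}$ is uniformly continuous, these sets converge uniformly to $\mathrm{id}$. Therefore

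$$
\mathcal K=\{\mathrm{id}\}\cup\bigcup_nH^n\mathcal K_nH^{-n}
$$

is compact.

Theorem 2 gives a curve $W$ and a compact set $\Lambda\subset(0,1)$ with $W(\Lambda)=\mathcal K$. The function $\xi(S)=\min\{a\in\Lambda:W(a)=S\}$ is lower semicontinuous on $\mathcal K$, and hence Borel. Take $U(t)=\xi\{H^NT(t)H^{-N}\}$. ∎
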